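# The Price of Few Modes and Slow Planning in Safe Hierarchical Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical planning and control schemes can cover model uncertainty by operating modes, each with its own constant disturbance bound. We determine how much robustness this costs. We consider discrete-time linear plants with $n$ measured states and one norm-bounded, state-dependent uncertainty. There are $N_w$ modes, and the active one is selected every $M$ steps. The benchmark is the best small-gain margin of static state feedback. In the worst case over plants, the best mode-based scheme loses a factor $\Theta(n/N_w+\rho)$, where $\rho=\sqrt M$ for $M\le n$ and $\rho=\min\{n,\sqrt{n\ln(\mathrm eM/n)}\}$ otherwise. If $n/(N_w\rho)\to\infty$, the factor is asymptotically $2n/N_w$. The lower bound covers all choices of modes and all nonlinear controllers that rely on the disturbance bound of the active mode. The upper bound uses a linear tracking law and an explicit selection rule. The scheme of Kögel, Ibrahim, Kallies and Findeisen loses a worst-case factor between $2n-3$ and $2n$, however many modes it has. For fixed $N_w$ and $M$ and growing $n$, its worst-case margin can therefore be improved by the asymptotic factor $N_w$, and by no more.

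## 1 Introduction

The model error of an autonomous vehicle depends on how it is operated, and it typically grows with speed. Tube-based model predictive control (MPC), in contrast, is simplest when the disturbance lies in a fixed set [2,3]. Kögel, Ibrahim, Kallies and Findeisen [1] reconcile the two by *operating modes*. A mode is a region of states and inputs, together with a disturbance set valid on that region. A slow planner selects one of $N_w$ modes every $M$ steps, and a fast controller keeps the vehicle in the selected region. They prove recursive feasibility and obstacle avoidance, and illustrate the benefit of a second mode on a quadcopter.

Related approaches switch between slow and fast planners [4], formalize contracts between layers [5], or adapt a continuous tube size at every step [6]. These works give sufficient conditions for safety. To our knowledge, they do not quantify what is lost by having few modes and changing them rarely.

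The closest quantitative result is due to Boyd and Doyle [7]. The peak gain of a stable system of order $n$ is at most $2n+1$ times its $H_\infty$ norm, and all-pass filters with widely separated poles show that this is sharp. Together with the $\ell_1$ small-gain condition [8], this essentially settles the case of one mode and linear feedback. At the other extreme, logarithmic quantizers with infinitely many levels, updated at every step, admit an $H_\infty$ analysis [9,10]. Both norms are used for quantized systems in [11]. We borrow the all-pass filters from [7] and the geometric spacing of levels from [9].

We determine the loss over the whole range between these extremes. There are three contributions.

1. We give a mode selection rule whose uncertainty margin is within a factor $O(n/N_w+\rho)$ of the small-gain margin, for every plant. The proof shows that large modes are active only rarely, on every time scale.
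2. We construct plants on which no mode-based scheme does better. The leading constant also matches when $n/N_w$ dominates $\rho$.
3. We show that the invariant contracts of [1] gain no margin from additional modes, although they can gain clearance and speed.

Section 2 formulates the problem and the main result. Section 3 presents the scheme, Section 4 contains the lower bounds, and Section 5 concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|\cdot\|_2$ for the $\ell_2$ norm of a sequence and $\|\cdot\|_\infty$ for the $H_\infty$ norm. The symbols $\oplus,\ominus$ denote the Minkowski sum and difference. *Period* $b$ is the set of times $I_b=\{bM,\dots,bM+M-1\}$.

## 2 Problem Formulation

We consider a plant $\Sigma=(A,B,E,F)$ with measured state $x\in\mathbb R^n$:

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)=Ed(k),\qquad |d(k)|\le\delta+\epsilon|Fx(k)|. \tag{1}$$

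Here $\delta>0$ bounds an external disturbance and $\epsilon$ is the size of the model uncertainty. For a vehicle, $Fx$ may be the velocity. The dimensions of $u$, $d$ and $Fx$ are arbitrary.

*Operating modes:* We use the first two assumptions of [1], with bounded regions.

**Assumption 1** (Mode-dependent disturbance bounds). There are $N_w$ triples $(\mathbb X_i,\mathbb U_i,\mathbb W_i)$ of nonempty compact convex polytopes such that $Ed\in\mathbb W_i$ whenever $x\in\mathbb X_i$ and $|d|\le\delta+\epsilon|Fx|$.

**Assumption 2** (Controllability). The pairs $(A,B)$ and $(A^M,\sum_{j<M}A^jB)$ are controllable.

A *mode-based scheme* selects a mode $i(b)$ at each time $bM$ and an input $u(k)$ at each time $k$. Both may be arbitrary functions of the states observed so far. The scheme is *safe* if, starting from $x(0)=0$,

$$x(k)\in\mathbb X_{i(b)},\quad u(k)\in\mathbb U_{i(b)}\qquad(k\in I_b,\ b\ge0)$$

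for all disturbances with $w(k)\in\mathbb W_{i(b)}$ on $I_b$. This requirement involves no goal and no obstacles, so lower bounds for it also apply to harder tasks.

*Margins:* Let $\epsilon^\star(\Sigma;N_w,M)$ be the supremum of all $\epsilon$ for which some modes satisfy Assumption 1 and admit a safe scheme. By scaling, it does not depend on $\delta$. For a gain $K$ such that $A_K=A+BK$ is Schur stable, put

$$G_K(\zeta)=F(\zeta I-A_K)^{-1}E,\qquad \gamma(\Sigma)=\inf_K\|G_K\|_\infty .$$

By the small-gain theorem, static feedback keeps (1) bounded for every $\epsilon<1/\gamma(\Sigma)$. The *price of modes* is

$$P(n,N_w,M)=\sup_\Sigma\ \frac{1/\gamma(\Sigma)}{\epsilon^\star(\Sigma;N_w,M)},$$

where $\Sigma$ ranges over plants of order at most $n$ that satisfy Assumption 2 and have $\gamma(\Sigma)>0$. Define

$$\nu=\min\{n,M\},\qquad \rho=\min\Big\{\nu,\sqrt{\nu\ln(\mathrm eM/\nu)}\Big\}\ \ge\sqrt\nu .$$

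**Theorem 1** (Price of modes). *There is an absolute constant $c>0$ such that, for all $n,N_w,M\ge1$ and $0<\eta<1/3$,*

$$\max\Big\{\frac{2(n-1)}{N_w}-1,\ c\rho\Big\}\ \le\ P(n,N_w,M)\ \le\ \max\Big\{\frac{2+5\eta}{1-3\eta}\,\frac n{N_w},\ \frac{17\rho}{\eta^3}\Big\}. \tag{2}$$

*Hence $P=\Theta(n/N_w+\rho)$ uniformly in all three parameters, and $P=(2+o(1))\,n/N_w$ as $n/(N_w\rho)\to\infty$.*

The two consequences follow from (2) by taking $\eta=1/4$, and by letting $\eta\to0$ sufficiently slowly. In particular, beyond $n/\rho$ modes, further modes improve the worst case only by a constant factor.

## 3 Hierarchical Control with an Order-Optimal Margin

Fix a stabilizing gain $K$ with $G_K\ne0$. Dividing $F$ by $\|G_K\|_\infty$ and multiplying $\epsilon$ by the same number, we may assume $\|G_K\|_\infty\le1$. The upper bound in (2) follows if we construct a safe scheme for every

$$\epsilon<\theta:=\min\Big\{\frac{(1-3\eta)N_w}{(2+5\eta)n},\ \frac{\eta^3}{17\rho}\Big\}. \tag{3}$$

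### 3.1 Lower-layer: Linear Tracking Control

The planner supplies a nominal trajectory $(x_{\rm ref},u_{\rm ref})$, that is, a solution of (1) with $w=0$ and $x_{\rm ref}(0)=x(0)$. The lower layer applies $u=u_{\rm ref}+Ke$, where $e=x-x_{\rm ref}$. Then

$$e(k+1)=A_Ke(k)+Ed(k),\qquad Fe=g*d,\qquad g_t=FA_K^{t-1}E\quad(t\ge1).$$

Put $T_j=2^{j+2}M$ for $j\ge0$. For $j\ge1$, define

$$\mu_j=\sum_{T_{j-1}<t\le T_j}\|g_t\|,\qquad \kappa_j=\Big(T_j\sum_{T_{j-1}<t\le T_j}\|g_t\|^2\Big)^{1/2}.$$

**Lemma 1** (Impulse response bounds).

(a) $\sum_t\|g_t\|\le2n$.

(b) $\sum_j\kappa_j\le5n$.

(c) $\big|\sum_{t=1}^{2M}g_td_t\big|\le2\rho\max_t|d_t|$ *for all vectors $d_t$.*

Part (a) is the Boyd–Doyle bound, and (b) is a weak form of Peller's theorem on trace-class Hankel operators [12]. Appendix A proves all three parts.

The planner will use the peak, during period $b$, of the response to all earlier disturbances. For a finitely supported sequence $d$ on the integers, let

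$$p[d](b)=\max_{k\in I_b}\Big|\sum_{k'<bM}g_{k-k'}d(k')\Big|,\qquad \hat d(b)=\max_{k\in I_b}|d(k)|.$$

**Lemma 2** (Gain on the planning time scale). $\|p[d]\|_2\le6\rho\,\|\hat d\|_2$.

*Proof.* We begin with an averaging argument for shift-invariant spaces, as in [13]. The sequences $(FA_K^tx)_{0\le t<M}$ form a space of dimension at most $n$. For an orthonormal basis $(\phi_a)$ of it, some $t_0<M$ satisfies $\sum_a|\phi_a(t_0)|^2\le n/M$. By Cauchy–Schwarz,

$$|FA_K^{t_0}x|^2\le\frac nM\sum_{t<M}|FA_K^tx|^2\quad\text{for all }x. \tag{4}$$

Fix $b$, put $J_b=I_{b-1}\cup I_b\cup I_{b+1}$, and write $\|\cdot\|_{J_b}$ for the $\ell_2$ norm on $J_b$. Let $y=g*d$, and let $y_0$ be the response to the disturbances before $J_b$. On $J_b$, the sequence $y_0$ is a free response. For $k\in I_b$, apply (4) to its state at time $k-t_0$. Together with the trivial bound $|y_0(k)|\le\|y_0\|_{J_b}$, this gives

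$$|y_0(k)|\le\sqrt{\nu/M}\,\|y_0\|_{J_b}.$$

On $J_b$ we have $y_0=y-g*(d\mathbf 1_{J_b})$, so $\|y_0\|_{J_b}\le\|y\|_{J_b}+\|d\|_{J_b}$. Lemma 1(c) bounds the effect of the disturbances in $I_{b-1}$. Hence

$$p[d](b)\le\sqrt{\nu/M}\,\big(\|y\|_{J_b}+\|d\|_{J_b}\big)+2\rho\,\hat d(b-1).$$

Each time belongs to three sets $J_b$, and $\|y\|_2\le\|d\|_2\le\sqrt M\|\hat d\|_2$. Therefore $\|p[d]\|_2\le(2\sqrt{3\nu}+2\rho)\|\hat d\|_2\le6\rho\|\hat d\|_2$. ∎

### 3.2 Upper-layer: Mode Selection

Suppose that the references satisfy $|Fx_{\rm ref}|\le\bar r$. Choose $\lambda>1$ with $\lambda^2\epsilon<\theta$, and define the radii

$$r_1=\max\Big\{\frac{2\bar r}\eta,\ \frac{\lambda\delta}{\theta-\lambda^2\epsilon}\Big\},\qquad r_i=\eta^{1-i}r_1\quad(i\ge1).$$

Let $\mathbb P$ and $\mathbb P'$ be polytopes lying between the balls of radii $1$ and $\lambda$, in the spaces of $Fx$ and $d$ respectively. Given compact polytopic constraints $\mathbb X,\mathbb U$, set

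$$\mathbb X_i=\{x\in\mathbb X:Fx\in r_i\mathbb P\},\qquad \mathbb U_i=\mathbb U,\qquad \mathbb W_i=\frac{\theta r_i}\lambda E\,\mathbb P'.$$

These disturbance bounds are valid because $\delta+\epsilon\lambda r_i\le\theta r_i/\lambda$. Conversely, every $w\in\mathbb W_i$ equals $Ed$ for some $|d|\le\theta r_i$.

At time $bM$ the planner computes

$$p(b)=\max_{0\le j<M}|FA_K^je(bM)|,\qquad i(b)=\min\{i:\ p(b)\le(1-\eta)r_i\}. \tag{5}$$

So far the rule may use infinitely many modes. The central step is to bound their number.

**Proposition 1** (Number of modes used). *If $w(k)\in\mathbb W_{i(b)}$ on every period $I_b$, then $i(b)\le N_w$ for all $b$.*

*Proof.* Write $r(b)=r_{i(b)}$ and choose $d$ with $w=Ed$ and $\hat d(b)\le\theta r(b)$. Fix a last period $b^\star$, and set $d$ and $r$ to zero outside the periods $0,\dots,b^\star$. On these periods $p(b)=p[d](b)$. Define

$$f_j=\max_{0\le k<(b^\star+1)M}\ \sum_{t>T_j}\|g_t\|\,|d(k-t)|,$$

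$$q(z)=\min\{r_i:z\le(1-2\eta)r_i\},\qquad q_j=q(f_j).$$

Thus $f_j$ bounds the effect of disturbances older than $T_j$, and $q_j$ is a radius that accommodates this effect. The sequence $f_j$ is nonincreasing and vanishes for large $j$.

Let $h_j(b)=r(b)$ if $r(b)>q_j$, and $h_j(b)=0$ otherwise. Then $\hat d\le\theta(q_j+h_j)$. With $\ell=T_j/M$, let $H_j$ be the largest root mean square of $h_j$ over $\ell$ consecutive periods.

*1) Radii above $q_j$ are rare on the time scale $T_j$.* Let $S$ be a window of $\ell$ periods attaining $H_j$. Let $d'$ be the restriction of $d$ to $S$ and the preceding $\ell$ periods.

Consider $b\in S$ with $h_j(b)>0$. Then $\eta r(b)$ is one of the radii, it is at least $q_j$, and rule (5) rejected it. Hence

$$p(b)>(1-\eta)\eta r(b),\qquad f_j\le(1-2\eta)\eta r(b).$$

Disturbances before the $2\ell$ retained periods act on $I_b$ with lags above $T_j$, so $p(b)\le p[d'](b)+f_j$. It follows that $p[d']\ge\eta^2h_j$ on $S$. Lemma 2 now gives

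$$\eta^2\sqrt\ell\,H_j\le6\rho\theta\sqrt{2\ell}\,(q_j+H_j).$$

By (3), $H_j\le\frac\eta2(q_j+H_j)$, and therefore

$$H_j\le\eta q_j. \tag{6}$$

*2) Passing to the next shorter scale.* Let $j\ge1$. The times $k-t$ with $T_{j-1}<t\le T_j$ meet at most $\ell/2+1\le\ell$ consecutive periods. Using $\hat d\le\theta(q_j+h_j)$, Cauchy–Schwarz and (6), we obtain

$$f_{j-1}\le f_j+\theta q_j\mu_j+\theta\kappa_jH_j\le f_j+\theta\,q(f_j)\,(\mu_j+\eta\kappa_j). \tag{7}$$

*3) Counting the radii.* Let $\Psi(z)=\int_0^z\mathrm dz'/q(z')$. Since $q$ is nondecreasing, (7) implies $\Psi(f_{j-1})-\Psi(f_j)\le\theta(\mu_j+\eta\kappa_j)$. Summing over $j$ and using Lemma 1 and (3),

$$\Psi(f_0)\le\theta(2+5\eta)n\le(1-3\eta)N_w .$$

On the other hand,

$$\Psi\big((1-2\eta)r_{N_w}\big)=(1-2\eta)\big(1+(N_w-1)(1-\eta)\big)\ge(1-3\eta)N_w .$$

As $\Psi$ is strictly increasing, $q_0\le r_{N_w}$.

For $j=0$ we have $\ell=4$, so (6) gives $h_0(b)\le2\eta q_0<q_0$. Nonzero values of $h_0$ exceed $q_0$, hence $h_0=0$. Thus $r(b)\le q_0\le r_{N_w}$ for all $b\le b^\star$, and $b^\star$ was arbitrary. ∎

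### 3.3 Safety of the Overall Scheme

Let $\mathbb Z\ni0$ be a compact polytope with $A_K\mathbb Z\oplus\mathbb W_{N_w}\subseteq\mathbb Z$. It exists because $A_K$ is Schur stable. Let $\mathbb O$ be a set of obstacles for an output $Cx$.

**Proposition 2** (Constraint satisfaction and obstacle avoidance). *Suppose that (3) holds and that, at all times,*

$$|Fx_{\rm ref}|\le\bar r,\quad x_{\rm ref}\in\mathbb X\ominus\mathbb Z,\quad u_{\rm ref}\in\mathbb U\ominus K\mathbb Z,\quad Cx_{\rm ref}\notin\mathbb O\oplus(-C)\mathbb Z.$$

*For all disturbances allowed by the active modes, rule (5) uses only the modes $1,\dots,N_w$, and $x(k)\in\mathbb X_{i(b)}$, $u(k)\in\mathbb U$ and $Cx(k)\notin\mathbb O$ for $k\in I_b$.*

*Proof.* By Proposition 1, all disturbances lie in $\mathbb W_{N_w}$, so $e(k)\in\mathbb Z$. This gives $x\in\mathbb X$, $u\in\mathbb U$ and obstacle avoidance. For $k\in I_b$, Lemma 1(c) yields

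$$|Fx(k)|\le\bar r+p(b)+2\rho\theta r_{i(b)}\le\Big(\frac\eta2+1-\eta+\frac\eta2\Big)r_{i(b)}=r_{i(b)}.$$

Hence $x(k)\in\mathbb X_{i(b)}$. ∎

The zero reference, with $\mathbb X=\mathbb Z$ and $\mathbb U=K\mathbb Z$, gives a safe scheme. Taking the infimum over $K$ proves the upper bound in (2).

**Remark 1** (Relation to invariant contracts). The conditions on the reference have the form handled by the planner of [1] when it runs without state re-initialization. The difference lies in the use of the modes. No operating region has to contain an invariant set, since a mode only has to remain valid for one period.

## 4 Worst-Case Examples

Let $G\ne0$ be a real, scalar, stable, strictly proper filter with $\|G\|_\infty\le1$ and minimal realization $(A_0,E_0,F_0)$. For $\tau>0$ we attach an actuator state $v$:

$$\xi^+=A_0\xi+E_0(d+\tau v),\qquad v^+=av+u,\qquad Fx=(F_0\xi,\ v). \tag{8}$$

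Here $a\in(0,1)$ differs from the moduli of the poles of $G$. The pair $(A,B)$ is controllable, and $K=0$ shows $\gamma\le1$. Feedback cannot change the first nonzero Markov parameter from $d$ to $F_0\xi$, so $\gamma>0$.

For the filters below, distinct eigenvalues of $A$ have distinct $M$th powers, and zero is at most a simple eigenvalue. Then $A$ is a polynomial in $A^M$. Since $\sum_{j<M}A^j$ is invertible and commutes with $A$, Assumption 2 follows.

Consider any safe scheme for (8) with $\epsilon\ge\epsilon_0+\tau$, and now let $r_i=\max_{x\in\mathbb X_i}|Fx|$. Write $\tilde d=d+\tau v$ and $y=F_0\xi=G\tilde d$. Safety gives $|v|\le r_{i(b)}$ on $I_b$, so the disturbance can cancel $\tau v$. Thus, on $I_b$,

$$|y|\le r_{i(b)},\quad\text{and every value }|\tilde d|\le\delta+\epsilon_0r_{i(b)}\text{ is admissible}. \tag{9}$$

If (9) leads to a contradiction, then $\epsilon^\star\le\epsilon_0+\tau$. When $G$ has degree at most $n-1$, letting $\tau\to0$ gives $P\ge1/\epsilon_0$.

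### 4.1 Few Modes

The modes may be designed after the plant is known, and the ratios of their radii may be arbitrarily large. We therefore use a disturbance under which $y$ increases monotonically, so that a smaller mode never becomes available again.

**Proposition 3** (Escape from any $N_w$ modes). *Let $m\ge1$ be an integer and $\epsilon_0>0$, with $N_w(1/\epsilon_0+1)<2m$. There is a stable, strictly proper all-pass filter $G$ of degree $m$, with simple poles in $[0,1)$, that has the following property. For any $\delta>0$ and any radii $r_1,\dots,r_{N_w}\ge0$, some input applied from rest gives $y(k)\to\infty$ and*

$$|\tilde d(k)|\le\delta+\epsilon_0Q(|y(k)|)\quad\text{for all }k,$$

*where $Q(z)=\min\{r_i:r_i\ge z\}$ and $\min\emptyset=\infty$.*

*Proof.* Choose $0<\vartheta<1$ and $0<\epsilon_1<\epsilon_0$ with

$$N_w\Big(\frac1{\vartheta\epsilon_1}+1\Big)<2m. \tag{10}$$

*1) The filter.* For $R>1$, put $s_l=R^{2l-2m-2}$ for $1\le l\le m$, and

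$$G(\zeta)=-\frac1\zeta\prod_{j=1}^{m-1}\frac{1-a_j\zeta}{\zeta-a_j},\qquad a_j=\mathrm e^{-Rs_j}.$$

At $\zeta=\mathrm e^{s_l}$, the $j$th factor equals

$$\frac{\sinh((Rs_j-s_l)/2)}{\sinh((Rs_j+s_l)/2)}.$$

As $R\to\infty$, this tends to $1$ for $j\ge l$ and to $-1$ for $j<l$. Fix $R$ so large that

$$(-1)^lG(\mathrm e^{s_l})\ge\vartheta\ \text{ for all }l,\qquad R\vartheta\epsilon_1\ge1,\qquad(1+1/R)^m-1\le\vartheta(\epsilon_0-\epsilon_1). \tag{11}$$

This choice does not depend on the radii.

*2) Turning points.* For $z>0$ let $\beta(z)=\epsilon_1Q(\vartheta z)$. This function is nondecreasing, is bounded below by a positive constant, and satisfies $\beta(z)\ge z/R$. We choose positive coefficients $D_j$ successively and write, for real $t$,

$$d_l(t)=\sum_{j\le l}(-1)^jD_j\mathrm e^{s_jt},\qquad Y_l(t)=\sum_{j\le l}D_j\mathrm e^{s_jt}.$$

Start with $D_1=1$ and $t_0=-\infty$, and let

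$$t_l=\inf\{t>t_{l-1}:\ |d_l(t)|>\beta(Y_l(t))\}.$$

Stop if $t_l=\infty$ or $l=m$. Otherwise define $D_{l+1}$ by $D_{l+1}\mathrm e^{s_{l+1}t_l}=Y_l(t_l)/R$. The new term grows faster than all earlier ones, so

$$D_{l+1}\mathrm e^{s_{l+1}t}\le Y_l(t)/R\quad\text{for }t\le t_l, \tag{12}$$

with the reverse inequality for $t\ge t_l$.

Write $V_l=Y_l(t_l)$ when $t_l<\infty$. We claim that

$$(-1)^ld_l(t_l)=\beta(V_l). \tag{13}$$

For $l=1$, the function $-d_1$ increases from the limit $0$. For $l>1$, the reverse of (12) and $s_l=R^2s_{l-1}$ show that the last term dominates the derivative of $d_l$ on $[t_{l-1},\infty)$. Hence $(-1)^ld_l$ increases there. By induction, its initial value is

$$-\beta(V_{l-1})+V_{l-1}/R\in[-\beta(V_{l-1}),0].$$

In both cases $t_l>t_{l-1}$, and the bound on $|d_l|$ can fail only where $(-1)^ld_l$ is positive. Since $d_l$ is continuous and $\beta\circ Y_l$ is nondecreasing, approaching $t_l$ from the left gives "$\le$" in (13). Approaching it through points of failure gives "$\ge$".

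*3) There are fewer than $m$ turning points.* Suppose that $t_1,\dots,t_m$ are all finite. Each term $D_j\mathrm e^{s_jt}$ is positive and increasing, so

$$V_l-V_{l-1}\ge|d_l(t_l)-d_{l-1}(t_{l-1})|=\beta(V_l)+\beta(V_{l-1}).$$

Also $V_l\ge|d_l(t_l)|=\beta(V_l)$. By (13), each $Q(\vartheta V_l)$ is finite and thus equals a positive radius $r$. The points $V_l$ belonging to one radius $r$ lie in $[\epsilon_1r,\ r/\vartheta]$ and are at least $2\epsilon_1r$ apart. There are at most $\frac12(1/(\vartheta\epsilon_1)+1)$ of them. Summing over the radii contradicts (10).

*4) The disturbance.* Thus $t_L=\infty$ for some $L\le m$. At integer times, the input $d_L$ admits the state trajectory

$$\xi(k)=\sum_{j\le L}(-1)^jD_j\mathrm e^{s_jk}(\mathrm e^{s_j}I-A_0)^{-1}E_0.$$

By (11), its output satisfies $y(k)\ge\vartheta Y_L(k)\to\infty$. For $t_{l-1}<k\le t_l$, inequality (12) gives $Y_L(k)\le(1+1/R)^mY_l(k)$. At these times,

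$$|d_L|\le|d_l|+Y_L-Y_l\le\epsilon_1Q(\vartheta Y_l)+(\epsilon_0-\epsilon_1)\vartheta Y_l\le\epsilon_0Q(y).$$

Finally, $\xi(k)\to0$ as $k\to-\infty$. By controllability, a sufficiently early state of this trajectory can be reached from rest with $|\tilde d|\le\delta$. We follow the trajectory from there and shift time. ∎

Under (9) we have $Q(|y(k)|)\le r_{i(b)}$. By induction on $k$, the input of Proposition 3 is therefore admissible, which contradicts the boundedness of $y$. Taking $m=n-1$ proves $P\ge2(n-1)/N_w-1$ for every $M$.

**Remark 2** (Size of the tube). The radii in Section 3 grow exponentially. Some such growth is inherent in the plant. Apply Proposition 3 with $N$ radii $r_i=2^{i-1}\delta/\epsilon_0$. The input obeys $|\tilde d|\le2\delta+2\epsilon_0|y|$ until $|y|$ exceeds $2^{N-1}\delta/\epsilon_0$. For $N\ll n$, an uncertainty of about $N/n$ in (1) thus forces a peak exponential in $N$ under any controller.

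### 4.2 Slow Planning

**Proposition 4** (Escape within one period). *If $\nu\ge8$, there is a filter $G$ of degree at most $n-1$, satisfying the requirements stated for (8), whose impulse response obeys $\sum_{t<M}|g_t|\ge c\rho$.*

*Proof.* Put

$$n_0=\lfloor\nu/8\rfloor,\qquad J=\min\{n_0,\ 1+\lfloor\log_4(M/\nu)\rfloor\},\qquad L=\lfloor n_0/J\rfloor.$$

Then $4JL\le n-1$ and $2L4^J\le M$. Moreover, $J\sqrt L\ge\sqrt{Jn_0/2}$, which is at least an absolute constant times $\rho$.

We place $L$ resonances on each of $J$ time scales. For $1\le j\le J$, $1\le l\le L$ and $t\ge1$, let

$$\sigma_j=4^{-j}/L,\qquad\omega_{jl}=2^{-j}+l\sigma_j,\qquad\phi_{jl}(t)=\sigma_j^2\,t\,\mathrm e^{(-\sigma_j+\mathrm i\omega_{jl})t}.$$

At a frequency $\omega\in[-\pi,\pi]$ with circular distance $\Delta$ from $\omega_{jl}$, the transfer function of $\phi_{jl}$ has modulus

$$\frac{\sigma_j^2}{4\sinh^2(\sigma_j/2)+4\sin^2(\Delta/2)}\le\frac{\sigma_j^2}{\sigma_j^2+4\Delta^2/\pi^2}.$$

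At most three indices $j$ satisfy $\omega\in[2^{-j-1},2^{-j+1}]$. For each of them the sum over $l$ is bounded by an absolute constant, because the frequencies have spacing $\sigma_j$. For every other $j$ we have $\Delta\ge2^{-j-1}$, and the sum over $l$ is at most $\pi^24^{-j}$. Hence $h=\sum_{j,l}\pm\phi_{jl}$ has $H_\infty$ norm at most an absolute constant $C_0$, for all choices of signs.

Choose the signs independently and uniformly. For the $1/\sigma_j$ integers $t\in[1/\sigma_j,2/\sigma_j)$ we have $|\phi_{jl}(t)|\ge\mathrm e^{-2}\sigma_j$. By Khintchine's inequality, the expectation of $|h(t)|$ there is at least $c_1\sigma_j\sqrt L$, with $c_1>0$ absolute. These time intervals are disjoint and lie below $M$. Some choice of signs therefore gives $\sum_{t<M}|h(t)|\ge c_1J\sqrt L$.

The real or the imaginary part of $h$ retains half of this sum. Divide it by $C_0$ to obtain $g$. The degree is at most $4JL$. The poles are nonzero and have rational arguments $\pm\omega_{jl}$. Since $\pi$ is irrational, distinct poles have distinct $M$th powers. ∎

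Let $S=\sum_{t<M}|g_t|$ and $\epsilon_0=1/S$, and let $r$ be the radius of the first selected mode. The input $\tilde d(M-1-t)=(\delta+\epsilon_0r)\operatorname{sign}g_t$ gives $y(M-1)=\delta S+r>r$. This contradicts (9), so $P\ge c\rho$.

If $\nu<8$, then $\rho\le7$ and it suffices to show $P\ge1$. The plant $x^+=u+d$ with $F=1$ has $\gamma=1$. For $\epsilon\ge1$, a disturbance with the sign of $u$ forces $|x^+|\ge|x|+\delta$. This completes the proof of Theorem 1.

### 4.3 Comparison with Invariant Contracts

In [1], each mode has a polytopic contract $\mathbb Z_i\supseteq A_K\mathbb Z_i\oplus\mathbb W_i$. A plan uses one mode over the whole horizon and ends in an invariant terminal set of that mode. Let $\epsilon_{\rm inv}(\Sigma)$ be the supremum of all $\epsilon$ for which the gain and the sets can be chosen so that this planning problem, without obstacles, is feasible at $x(0)=0$.

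**Proposition 5** (Margin of invariant contracts). *For any number of modes,*

$$\frac1{2n\gamma(\Sigma)}\le\epsilon_{\rm inv}(\Sigma)\le\epsilon^\star(\Sigma;1,M).$$

*Consequently, the worst-case price of the scheme of [1] lies between $2n-3$ and $2n$.*

*Proof.* Take a feasible plan in mode $i$ and continue it by the terminal control law. By the inter-sample and terminal assumptions of [1, Section 3.1], this gives an infinite nominal trajectory with

$$x(0)-x_{\rm ref}(0)\in\mathbb Z_i,\qquad x_{\rm ref}\in\mathbb X_i\ominus\mathbb Z_i,\qquad u_{\rm ref}\in\mathbb U_i\ominus K\mathbb Z_i.$$

The law $u=u_{\rm ref}+K(x-x_{\rm ref})$ then stays in mode $i$ forever. This proves the second inequality.

For the first, normalize $\|G_K\|_\infty\le1$ and suppose $2n\lambda\epsilon<1$ with $\lambda>1$. Let $\mathbb W_1=(\delta+\epsilon r)E\mathbb P'$. By Lemma 1(a), the minimal invariant set satisfies $|Fe|\le2n\lambda(\delta+\epsilon r)<r$ for large $r$. A sufficiently close invariant polytope $\mathbb Z_1$ [14] also satisfies $|Fe|<r$. With $\mathbb X_1=\mathbb Z_1$, $\mathbb U_1=K\mathbb Z_1$ and terminal set $\{0\}$, the zero plan is feasible.

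The last claim follows from (2) with $N_w=1$. ∎

In particular, fix $N_w$ and $M$ and let $n$ grow. On the all-pass plants that Section 4.1 constructs against one mode, invariant contracts tolerate at most $(1+o(1))/(2n)$. On the same plants, rule (5) tolerates $(1-o(1))N_w/(2n)$.

### 4.4 Choice of the Benchmark

Nonlinear feedback can exceed the small-gain margin, as Blanchini and Megretski showed [15]. An example in their spirit shows that, for $M\ge2$, no finite price exists relative to the best nonlinear margin.

**Proposition 6** (Nonlinear benchmark). *For every $\bar\epsilon\ge1$ there is a plant with three states that some causal controller keeps bounded under (1) with $\epsilon=\bar\epsilon$, although $\epsilon^\star(\Sigma;N_w,M)\le7$ for all $N_w$ and all $M\ge2$.*

*Proof.* With $\xi\in\mathbb C$, real $v,u,d$ and $1<\lambda\le1.1$, take

$$\xi^+=\lambda\mathrm e^{\mathrm i}(\xi+v+\mathrm id),\qquad v^+=u,\qquad Fx=v.$$

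Starting from rest,

$$\operatorname{Re}\big[(\lambda\mathrm e^{\mathrm i})^{-k}\xi(k)\big]=\sum_{j<k}\lambda^{-j}\big(v(j)\cos j+d(j)\sin j\big).$$

Suppose a scheme is safe for some $\epsilon\ge7$. In a mode of radius $r$, choose $d(j)=(\delta+7r)\operatorname{sign}(\sin j)$. Split each period into runs of two or three steps. One of any two consecutive values $|\sin j|$ is at least $\sin\frac12$, and $7\sin\frac12>3\lambda$. So on each run the part of $d$ proportional to $r$ outweighs the terms in $v$. At the end of every period the sum is at least $\delta\lambda^{-1}\sin1$. Hence $\xi$ is unbounded, a contradiction.

For the original uncertainty (1), put $\chi=1/(4\bar\epsilon^2)$. Rotation by one radian has dense orbits. Thus there is a $T$, independent of $\lambda$, such that every $\xi_0$ has some $j\in\{1,\dots,T\}$ with $|\operatorname{Im}(\mathrm e^{\mathrm ij}\xi_0)|\le|\xi_0|/(4\bar\epsilon)$.

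From the state $(\xi_0,0)$, keep $v=0$ except for one pulse after $j$ steps. Give the pulse the size $\lambda^j\chi|\xi_0|$ and the sign opposite to $\operatorname{Re}(\mathrm e^{\mathrm ij}\xi_0)$. Apart from the powers of $\lambda$ and the effect of $\delta$, the pulse multiplies $|\xi|^2$ by at most

$$1-\tfrac32\chi+\tfrac12\chi+(1+\bar\epsilon^2)\chi^2\le1-\tfrac12\chi.$$

After $j+1$ steps we have $v=0$ again, and

$$|\xi|\le\lambda^{T+1}\big(\sqrt{1-\chi/2}\,|\xi_0|+(T+1)\delta\big).$$

For $\lambda$ close to $1$, repeating this cycle keeps the state bounded. ∎

## 5 Conclusions and outlook

For linear plants with the uncertainty (1), we determined the worst-case loss of mode-based control relative to the small-gain margin. Up to constants, it is the sum of a term $n/N_w$ for the number of modes and a term $\rho$ for the planning period. Invariant contracts stay at about $2n$. Requiring each mode to remain valid for only one period attains the optimal order, and also the optimal constant when $n/(N_w\rho)\to\infty$.

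The price is a worst case over plants, and an individual vehicle may lose much less. We have not optimized the constants multiplying $\rho$. Their sharp values remain open, as do the corresponding bounds for output feedback and for several independent uncertainty blocks.

## Appendix A: Proof of Lemma 1

The block Hankel matrix $\mathcal H=(g_{s+s'+1})_{s,s'\ge0}$ has rank at most $n$ and norm at most $\|G_K\|_\infty\le1$. Its singular value decomposition factors it into two matrices, each with squared Frobenius norm at most $n$. Let $\alpha_s$ be the Frobenius norms of the block rows of the first factor, and $\beta_{s'}$ those of the block columns of the second. Then

$$\|g_{s+s'+1}\|\le\alpha_s\beta_{s'},\qquad\sum_s\alpha_s^2\le n,\qquad\sum_s\beta_s^2\le n.$$

(a) By Cauchy–Schwarz, $\sum_t\|g_t\|\le\sum_s\alpha_s(\beta_s+\beta_{s+1})\le2n$.

(b) Put $T=T_{j-1}$, which is a multiple of $4$. For $T<t\le2T$ and each of the $T/2$ integers $s\in[T/4,3T/4)$, the index $s'=t-1-s$ lies in $[T/4,2T)$. Summing $\|g_t\|^2\le\alpha_s^2\beta_{s'}^2$ over $t$ and $s$ gives

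$$\kappa_j^2\le4\sum_{T/4\le s<T}\alpha_s^2\sum_{T/4\le s'<2T}\beta_{s'}^2 .$$

As $j$ varies, each $s$ occurs at most twice and each $s'$ at most three times. Hence $\sum_j\kappa_j\le2\sqrt{2n\cdot3n}\le5n$.

(c) Let $\max_t|d_t|\le1$. Since the $\ell_2$ gain is at most one, $|\sum_{t\le T}g_td_t|\le\sqrt T$ for every $T$. This proves the claim for $M\le n$.

For $M>n$, part (a) gives the bound $2n$. In addition, $\sum_tt\|g_t\|^2$ is at most the squared Frobenius norm of $\mathcal H$, hence at most $n$. Splitting the sum at $t=n$,

$$\Big|\sum_{t\le2M}g_td_t\Big|\le\sqrt n+\Big(n\sum_{n<t\le2M}\frac1t\Big)^{1/2}\le2\sqrt{n\ln(\mathrm eM/n)}.$$

The smaller of these two bounds is $2\rho$. ∎
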